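# GEOMETRIC PROGRAMMING: A SHORT PROOF OF THE DUALITY THEOREMS FOR CONVEX QUADRATIC AND $l_p$ PROGRAMS

Claude

*Autonomous unpublished manuscript*

Peterson and Ecker [1] put convex quadratic programs with convex quadratic constraints, and $l_p$-constrained $l_p$-approximation problems with $1<p<\infty$, into a common finite-dimensional form. For this form no constraint qualification is needed: if the program and its dual are both consistent, then their values agree and the primal value is attained. This note proves all three theorems of [1] under their original hypotheses. The method is to minimize a sum of squared constraint violations. If the minimum is zero, the minimizer is the required primal point. Otherwise the gradient at the minimizer is the required dual vector.

The first proofs occupy three papers (Peterson and Ecker [2]). Shorter ones were given by Terlaky [3] and, through conic duality, by Glineur and Terlaky [4]. Absence of a duality gap is known for wider classes of programs (Rockafellar [5], Auslender [6], Tseng [7]). The shortest route that I know from the literature has three stages. First, one shows that an approximately solvable system of constraints is solvable, by extracting a recession direction and using induction (see Luo and Zhang [8] for the quadratic case, and Klee [9] and Martínez-Legaz, Noll and Sosa [10] for related geometric results). Next, a separation theorem supplies multipliers. Finally, a further attainment argument converts the multipliers into a dual vector.

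Here one explicit formula replaces the recession directions and the induction, and one differentiation replaces the other two stages. Beyond linear algebra and calculus, the proof uses only Young's inequality and the Bolzano–Weierstrass theorem.

Reading a dual certificate from a least-squares residual is an old idea (for linear systems see Dax [11] and Contesse, Hiriart-Urruty and Penot [12]). So is treating the objective as one more residual (Morrison [13]). Lemma 1 below is the geometric inequality of [1], proved again here, and the statement of Lemma 2 can be deduced from known closedness results. What I have not seen elsewhere is the proof of Lemma 2 by shrinking a minimizing sequence, and the resulting derivation of the three theorems.

The shrinking rests on a simple inequality. Let

$$g(x)=\sum_1^N p_i^{-1}|x_i-b_i|^{p_i}+(x_{N+1}-b_{N+1}),\qquad p_i>1,$$

and choose $\theta$ with $0<\theta<\frac12$ and $2^{-p_i}\le\theta$ for all $i$. Halving $x-b$ multiplies each power term by at most $\theta$ and the linear term by $\frac12$. Hence

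$$g\left(\frac{x+b}{2}\right)\le\theta\, g(x)+\left(\tfrac12-\theta\right)(x_{N+1}-b_{N+1}).\tag{1}$$

The programs of [1] are built from functions of this type. Partition the coordinates of Euclidean space $E_n$ into blocks numbered $k=0,1,\dots,r$, where block $k$ consists of a set $[k]$ of indices and one further index $]k[$. Fix a vector $b\in E_n$, a subspace $\mathcal P$ of $E_n$, and exponents $p_i>1$. Put

$$G_k(x)=\sum_{i\in[k]}p_i^{-1}|x_i-b_i|^{p_i}+(x_{]k[}-b_{]k[}).$$

Each $G_k$ is convex, is continuously differentiable, and depends only on block $k$.

**PRIMAL PROGRAM A.** *Minimize $G_0(x)$ over those $x\in\mathcal P$ for which $G_k(x)\le0$, $k=1,\dots,r$.*

For the dual, let $\mathcal D=\mathcal P^\perp$ and $q_i=p_i/(p_i-1)$. Let $T$ be the convex cone of all $y\in E_n$ such that, for each $k=0,\dots,r$, either $y_{]k[}>0$ or $y$ vanishes on block $k$. For $y\in T$ put

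$$v(y)=-\sum_{k=0}^r\Big\{\sum_{i\in[k]}\big(q_i^{-1}y_{]k[}^{\,1-q_i}|y_i|^{q_i}+b_iy_i\big)+b_{]k[}\,y_{]k[}\Big\},$$

where a block on which $y$ vanishes contributes zero.

**DUAL PROGRAM B.** *Maximize $v(y)$ over those $y\in T\cap\mathcal D$ for which $y_{]0[}=1$.*

A point satisfying the constraints of a program is *feasible*, and a program with a feasible point is *consistent*. We write $M_A$ for the infimum of program A and $M_B$ for the supremum of program B. A feasible point attaining this value is *optimal*. Let

$$\ell(x,\lambda)=G_0(x)+\sum_1^r\lambda_kG_k(x).$$

Numbers $\lambda_1,\dots,\lambda_r\ge0$ are *Kuhn–Tucker multipliers* for program A if, for some $x'\in\mathcal P$,

$$\ell(x',\mu)\le\ell(x',\lambda)\le\ell(x,\lambda)\qquad\text{for all }x\in\mathcal P\text{ and all }\mu\ge0.\tag{2}$$

The three theorems that follow are due to Peterson and Ecker. The first concerns existence.

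**THEOREM 1.** *When program A is consistent, $M_A$ is finite exactly when program B is consistent. When program B is consistent, $M_B$ is finite exactly when program A is consistent.*

The second is the main duality theorem.

**THEOREM 2.** *Suppose that both programs are consistent. Then:*

(I) *$M_A$ and $M_B$ are finite and equal.*

(II) *Program A has an optimal point.*

(III) *Program B has an optimal point exactly when program A has Kuhn–Tucker multipliers.*

The third recovers the optimal points of either program from one optimal point of the other.

**THEOREM 3.** *Let $x$ be feasible for A and $y$ feasible for B, and suppose that one of them is optimal. The other is optimal exactly when $y_{]k[}G_k(x)=0$ for $k=1,\dots,r$ and*

$$y_i=y_{]k[}\,\operatorname{sgn}(x_i-b_i)\,|x_i-b_i|^{p_i-1},\qquad i\in[k],\quad k=0,\dots,r.\tag{3}$$

*Condition (3) is equivalent to*

$$x_i=b_i+\operatorname{sgn}(y_i)\,|y_i/y_{]k[}|^{q_i-1},\qquad i\in[k],\quad\text{for every }k\text{ with }y_{]k[}>0.\tag{4}$$

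*When both points are optimal, $y_{]1[},\dots,y_{]r[}$ are Kuhn–Tucker multipliers for program A.*

(In (4) the sign does not multiply $b_i$. The other bracketing, which appears in my copy of [1], is evidently a misprint.)

The proofs use three lemmas. For the first, put

$$L(x,y)=\sum_{k=0}^r y_{]k[}G_k(x)-\langle x,y\rangle .$$

**LEMMA 1.** *For $y\in T$ we have $v(y)=\min_{x\in E_n}L(x,y)$. The minimum is attained at $x$ exactly when (3), or equivalently (4), holds.*

PROOF. Blocks with $y_{]k[}=0$ contribute nothing to $L$ or $v$, and they satisfy (3). In the other blocks put $s_i=x_i-b_i$ and $t_i=y_i/y_{]k[}$. Then

$$L(x,y)-v(y)=\sum_{k:\ y_{]k[}>0}y_{]k[}\sum_{i\in[k]}\left(\frac{|s_i|^{p_i}}{p_i}+\frac{|t_i|^{q_i}}{q_i}-s_it_i\right).$$

By Young's inequality each bracket is nonnegative. It vanishes exactly when $t_i=\operatorname{sgn}(s_i)|s_i|^{p_i-1}$, or equivalently $s_i=\operatorname{sgn}(t_i)|t_i|^{q_i-1}$. These conditions are (3) and (4), and (4) can always be solved for $x$. ∎

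We record three consequences. Since $\langle x,y\rangle=0$ for $x\in\mathcal P$ and $y\in\mathcal D$, we have weak duality:

$$v(y)\le y_{]0[}\,G_0(x)\qquad\text{for }x\text{ feasible and }y\in T\cap\mathcal D.\tag{5}$$

Since $v$ is a minimum of linear functions of $y$, it is positively homogeneous and superadditive on $T$. Finally, if $\lambda_0,\dots,\lambda_r\ge0$, then $y=\sum_0^r\lambda_k\nabla G_k(x)$ lies in $T$, has $y_{]k[}=\lambda_k$, and satisfies (3). For this $y$, therefore,

$$v(y)=\sum_0^r\lambda_kG_k(x)\qquad\text{whenever }x\in\mathcal P\text{ and }y\in\mathcal D.\tag{6}$$

The next lemma is the heart of the proof. We write $t_+=\max(t,0)$.

**LEMMA 2.** *For any real $u_0,\dots,u_r$, the function $F(x)=\sum_0^r\big(G_k(x)-u_k\big)_+^2$ attains its minimum on $\mathcal P$.*

PROOF. Take a minimizing sequence $x^j\in\mathcal P$. Each sequence $G_k(x^j)$ is bounded above, so all of block $k$ is bounded whenever $x^j_{]k[}$ is bounded below. After passing to a subsequence, each block therefore either *converges*, or *escapes* in the sense that $x^j_{]k[}\to-\infty$.

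Let $\pi$ be the coordinate projection onto the convergent blocks, and let $S:\pi\mathcal P\to\mathcal P$ be a linear right inverse of $\pi|_{\mathcal P}$. The points $a^j=S\pi x^j$ agree with $x^j$ on the convergent blocks, and they converge to some $a\in\mathcal P$. Put

$$z^j=a+\tfrac14\,(x^j-a^j)\in\mathcal P .$$

On a convergent block $k$ the point $z^j$ agrees with $a$, so $G_k(z^j)=G_k(a)=\lim_m G_k(x^m)$ for every $j$.

On an escaping block $k$, inequality (1) gives $G_k\big(\frac12(x^j+b)\big)\to-\infty$. Now $z^j$ is the midpoint of $\frac12(x^j+b)$ and the bounded sequence $2a-\frac12(a^j+b)$. By convexity, $G_k(z^j)\to-\infty$.

For a large fixed $j$, the escaping blocks thus contribute nothing to $F(z^j)$, and the convergent blocks contribute their limiting values. Hence $F(z^j)\le\lim_m F(x^m)=\inf_{\mathcal P}F$. ∎

Differentiating at the minimum gives a theorem of the alternative.

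**LEMMA 3.** *For each real $\alpha$, either program A has a feasible point $x$ with $G_0(x)\le\alpha$, or some $y\in T\cap\mathcal D$ satisfies $v(y)>\alpha\,y_{]0[}$.*

PROOF. Take $u_0=\alpha$ and $u_1=\dots=u_r=0$ in Lemma 2. Let $x$ be a minimizer, and put $\lambda_k=(G_k(x)-u_k)_+$. The function $F$ is differentiable, so

$$y=\tfrac12\nabla F(x)=\sum_0^r\lambda_k\nabla G_k(x)$$

is orthogonal to $\mathcal P$. Thus $y\in T\cap\mathcal D$, and (6) gives

$$v(y)=\sum_0^r\lambda_k(u_k+\lambda_k)=\alpha\,y_{]0[}+F(x).$$

The first alternative holds if $F(x)=0$, and the second holds if $F(x)>0$. ∎

PROOF OF THEOREM 1 AND OF THEOREM 2 (I), (II). If both programs are consistent, then (5) shows that $M_A$ and $M_B$ are finite and that $M_B\le M_A$.

Suppose that A is consistent and $M_A$ is finite. Lemma 3 with any $\alpha<M_A$ gives $y\in T\cap\mathcal D$ with $v(y)>\alpha y_{]0[}$. By (5), $y_{]0[}\ne0$. Hence $y/y_{]0[}$ is feasible for B.

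Suppose that B has a feasible point $y^0$ and $M_B$ is finite. For $y\in T\cap\mathcal D$ and $t>0$, the point $(y^0+ty)/(1+ty_{]0[})$ is feasible for B. Therefore

$$v(y^0)+t\,v(y)\le v(y^0+ty)\le M_B\,(1+t\,y_{]0[}).$$

Dividing by $t$ and letting $t\to\infty$ gives $v(y)\le M_B\,y_{]0[}$. Lemma 3 with $\alpha=M_B$ now yields a feasible $x$ with $G_0(x)\le M_B$. So A is consistent, and $M_A\le G_0(x)\le M_B\le M_A$. ∎

PROOF OF THEOREM 2 (III). Suppose that (2) holds. Its left inequality forces $x'$ to be feasible, and with $\mu=0$ it gives $G_0(x')\le\ell(x',\lambda)$. Its right inequality shows that $y=\nabla_x\ell(x',\lambda)$ lies in $\mathcal D$, so $y$ is feasible for B. By (6), $v(y)=\ell(x',\lambda)\ge G_0(x')$, and by (5), $y$ is optimal.

Conversely, let $y$ be optimal for B, let $x'$ be optimal for A, and put $\lambda_k=y_{]k[}$. By (I) and Lemma 1,

$$\ell(x',\mu)\le G_0(x')=v(y)\le\ell(x,\lambda)\qquad\text{for all }x\in\mathcal P,\ \mu\ge0 .$$

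Taking $x=x'$ and $\mu=\lambda$ shows that the middle value equals $\ell(x',\lambda)$. This is (2). ∎

PROOF OF THEOREM 3. By (I), when one of the two points is optimal, the other is optimal exactly when $G_0(x)=v(y)$. Now

$$G_0(x)-v(y)=\big(L(x,y)-v(y)\big)+\sum_1^r y_{]k[}\big(-G_k(x)\big),$$

and every term on the right is nonnegative. By Lemma 1, all the terms vanish exactly under the stated conditions. The assertion about multipliers was established in the preceding proof. ∎

An example shows why Lemma 2 needs no induction. The functions $w_1^2-w_2$ and $w_2^2-w_3$ both vanish along the sequence $w=(j,j^2,j^4)$. Its limiting direction $(0,0,1)$ decreases only the second function, so a recession argument discards that constraint and must then start again. At the halved points $w/2$ the two functions equal $-j^2/4$ and $-j^4/4$. Shrinking thus handles all rates of growth at once.
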